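# The Optimal PSNR of Binary Halftones of Randomly Perturbed Images in Gaussian Scale Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A halftone is often judged by its peak signal to noise ratio (PSNR) after convolution with a Gaussian of standard deviation $\sigma$. We determine the best possible behavior of this quantity as $\sigma\to\infty$. We consider square images whose side length lies between $\sigma^4$ and a fixed power of $\sigma$ and whose gray values are perturbed by polynomially small Gaussian noise. The error is measured away from the boundary. For a perturbed constant gray value $a\in(0,\frac12]$, the best binary halftone has, with high probability, the root mean square error $\exp(-(\sqrt{4\pi h(a)}+o(1))\sigma)$, where $h$ is the binary entropy in nats. More generally, an explicit integral decides which PSNR curves a single halftone can attain over a range of comparable scales, apart from the case of equality. The existence statements hold for the perturbation of any image with values in $[a,1-a]$. In this setting, one-bit quantization on the regular grid therefore attains the entropy bound with the sharp constant. The proof does not give an efficient algorithm.

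## 1 Introduction

A printer renders a gray value image by black and white pixels and relies on the eye to average them. A simple model of this averaging is the convolution with a Gaussian whose standard deviation $\sigma$ grows with the viewing distance. Teuber, Steidl, Gwosdek, Schmaltz and Weickert [21] proposed to place the dots by minimizing a difference of two convex functions. They ranked their method and its competitors by plotting the PSNR of the blurred halftone against $\sigma$. These plots raise two questions. How high can such a curve be for any halftone at all? Can one halftone be optimal at several viewing distances?

The theory of *variational methods* does not answer these questions. Consistency of the attraction–repulsion model was studied in [8], and sharp rates for its minimal energy were recently obtained in [2]. These rates are algebraic and concern the energy itself.

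*Error diffusion* [7] is related to *Sigma-Delta modulation*, for which much is known in one dimension. Daubechies and DeVore [4] constructed stable one-bit schemes of every order. Güntürk [10] obtained an error $O(2^{-rL})$ at the oversampling ratio $L$, and Deift, Güntürk and Krahmer [6] reached $r\approx0.102$ for small amplitudes. A counting argument of Krahmer and Ward [16] bounds $r$ by a binary entropy, which tends to $1$ for small amplitudes. They point out the considerable gap between the two values. Two-dimensional schemes for halftoning were analysed in [14, 15]. If the schemes of [6, 10] are applied to the rows of an image, their error bounds give a PSNR of order $\sigma^{2/3}$.

In this paper, we answer both questions asymptotically for randomly perturbed images of polynomial size. Near a constant gray value, the optimal PSNR is linear in $\sigma$, and we find its slope. We also show that a halftone which is optimal at one scale gains nothing, to leading order, at any fixed multiple of this scale. The upper bounds adapt the counting argument of [16]. Our main contribution is that they are attained by halftones with values in $\{0,1\}$ on the regular grid. We know of no earlier result which attains the entropy bound with the sharp constant under these two constraints. The logarithmic integral in our criterion is familiar from the noise shaping theorem of Gerzon and Craven [9] for linear feedback filters.

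The proof borrows several ideas from the theory of self-similar measures. From Hochman [12] we take the observation that a loss of entropy produces convolutions under which entropy does not grow. Instead of his inverse theorem, which concerns a fixed dimension, we use a direct argument for a singular inner function. It was suggested by Cantor's theorem [1] that an integer power series of bounded characteristic is rational. The combination of full entropy with Fourier decay follows Shmerkin [20], and our encoding of nearly integer fields is in the spirit of the Erdős–Kahane argument, see [17]. The step which needs two dimensions is an average over many scan directions.

Section 2 states the results and reduces them to a noise shaping theorem. Section 3 proves an entropy theorem for a single row of pixels. Section 4 proves the noise shaping theorem. Section 5 evaluates the criterion in examples, and Section 6 lists what remains open.

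## 2 General Problem

Let $G:=\{1,\dots,n\}^2$ and $N:=n^2$. Functions on $G$ are extended by zero to $\mathbb Z^2$. Fix $\gamma\ge4$ and $a\in(0,\frac12]$, and put $h(a):=-a\log a-(1-a)\log(1-a)$ with natural logarithms. The viewing scale $\lambda$ tends to infinity, and we always assume
$$\lambda^4\le n\le\lambda^\gamma,\qquad \lambda^{-\gamma}\le\alpha\le\lambda^{-1}.$$
The image $u$ arises from a given $u^0:G\to[a,1-a]$ by adding independent $\mathcal N(0,\alpha^2)$ variables to its pixels. *With high probability* means with probability tending to one, uniformly in $n$, $\alpha$ and $u^0$.

A *halftone* is a function $b:G\to\{0,1\}$. Let $g_\sigma(x):=(2\pi\sigma^2)^{-1}e^{-|x|^2/2\sigma^2}$, and let $G^\circ$ consist of the pixels at distance at least $\lambda^3$ from $\mathbb Z^2\setminus G$. Using discrete convolution, we set
$$P_b(\sigma):=-\frac12\log\Big(\frac1{|G^\circ|}\sum_{x\in G^\circ}|g_\sigma*(u-b)(x)|^2\Big).$$
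The PSNR in decibels is $20P_b(\sigma)/\log10$. For a nonempty compact set $I\subset(0,\infty)$ and a continuous function $T:I\to(0,\infty)$, define
$$\Omega_T(k):=\max_{s\in I}\Big(T(s)-\frac{s^2|k|^2}2\Big)_+,\qquad R(T):=\frac1{4\pi^2}\int_{\mathbb R^2}\Omega_T(k)\,dk .$$

**Theorem 2.1. (Attainable PSNR curves)** *Under the above assumptions the following holds.*

i) *If $R(T)<h(a)$, then with high probability there is a halftone $b$ with*
$$|g_{s\lambda}*(u-b)(x)|\le e^{-\lambda T(s)}\qquad\text{for all }x\in G^\circ,\ s\in I.$$
*In particular, $P_b(s\lambda)\ge\lambda T(s)$ on $I$.*

ii) *If $R(T)>h(a)$ and $u^0\equiv a$, then with high probability no halftone satisfies $P_b(s\lambda)\ge\lambda T(s)$ on $I$.*

For $I=\{1\}$ we have $R(T)=T(1)^2/4\pi$, which gives the following corollary.

**Corollary 2.2. (Optimal PSNR at one scale)** *If $u^0\equiv a$, then $\max_bP_b(\lambda)/\lambda\to\sqrt{4\pi h(a)}$ in probability.*

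Part i) is a special case of a statement on general spectral profiles. Let $\Omega\ge0$ be smooth, even and supported in $\{|k|\le c_0\}$. Put
$$\varepsilon:=c_0\lambda^{-1/2},\qquad \omega(k):=\lambda\,\Omega(\sqrt\lambda\,k),\qquad R:=\frac1{4\pi^2}\int\Omega=\frac1{4\pi^2}\int\omega .$$
Let $\mathcal X$ be the convex symmetric set of real functions $\xi(x)=(2\pi)^{-2}\int_{|k|\le\varepsilon}\hat\xi(k)e^{ik\cdot x}dk$ with
$$|\hat\xi|\le e^{\omega},\qquad \sum_{x\in\mathbb Z^2\setminus G}|\xi(x)|\le e^{-\lambda}.$$
We write $\xi_x:=\xi(x)$ and $\langle\xi,q\rangle:=\sum_x\xi_xq_x$.

**Theorem 2.3. (Binary noise shaping at the entropy bound)** *If $0<R<h(a)$, then with high probability there is a halftone $b$ with $|\langle\xi,u-b\rangle|\le N^2$ for all $\xi\in\mathcal X$.*

Throughout, $c,C>0$ are constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $\mathrm e(y):=e^{2\pi iy}$. We fix an even Gevrey cut-off $0\le\hat\chi\le1$ which equals $1$ for $|k|\le1$, vanishes for $|k|\ge2$, and satisfies $|\chi(x)|\le Ce^{-\sqrt{|x|}}$. We put $\chi_\varepsilon(x):=\varepsilon^2\chi(\varepsilon x)$.

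**Proof of Theorem 2.1, assuming Theorem 2.3:** i) Add a small positive constant to $T$ to obtain $T_1$ with $R(T_1)<h(a)$. Choose $\Omega\ge\Omega_{T_1}$ with $R<h(a)$, and take $c_0$ so large that $T_1(s)-s^2c_0^2/8\le-1$ on $I$. For $x\in G^\circ$ and $s\in I$ consider
$$\xi(y):=e^{\lambda T_1(s)}\int_{\mathbb R^2} g_{s\lambda}(x-y-z)\,\chi_{\varepsilon/2}(z)\,dz .$$
Then $|\hat\xi|\le e^\omega$, and the sum of $|\xi|$ outside $G$ is at most $e^{C\lambda-c\lambda^{5/4}}$. Hence $\xi\in\mathcal X$. By the choice of $c_0$, the function $\xi$ differs from $e^{\lambda T_1(s)}g_{s\lambda}(x-\cdot)$ by at most $e^{-\lambda}$. Theorem 2.3 gives
$$|g_{s\lambda}*(u-b)(x)|\le2N^2e^{-\lambda T_1(s)}\le e^{-\lambda T(s)}.$$

ii) By monotone convergence we may assume that $I$ is finite. With high probability, the noise is bounded by $1$ and $\sum u_x=aN+o(N)$. Summing $g_{s\lambda}*(u-b)$ over $G^\circ$ shows that a successful $b$ has $aN+o(N)$ ones. This leaves $e^{h(a)N+o(N)}$ candidates.

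Fix a candidate. Let $G_1$ consist of the pixels at distance at least $2\lambda^3$ from $\mathbb Z^2\setminus G$, and condition on the noise outside $G_1$. If the candidate succeeds for two values $\zeta,\zeta'\in[-1,1]^{G_1}$ of the remaining noise, then
$$e^{2\lambda T(s)}\|g_{s\lambda}*(\zeta-\zeta')\|^2\le5N,\qquad s\in I.$$
Here the norm may be taken over $\mathbb Z^2$, because the Gaussian tails outside $G^\circ$ are negligible. Thus $\langle\Sigma(\zeta-\zeta'),\zeta-\zeta'\rangle\le C$, where $\Sigma$ is the Toeplitz matrix on $G_1$ of the form $q\mapsto N^{-1}\sum_se^{2\lambda T(s)}\|g_{s\lambda}*q\|^2$. A Gaussian integration bounds the probability of success by $C\det(\mathrm{Id}+\alpha^2\Sigma)^{-1/2}$.

By Poisson summation, the symbol $\hat\Sigma$ is at least $N^{-1}\exp(2\lambda\Omega_T(\sqrt\lambda k))$ where $\Omega_T(\sqrt\lambda k)>0$. This set has area $O(1/\lambda)$. Jensen's inequality, applied to each eigenvector, gives
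$$\log\det(\mathrm{Id}+\alpha^2\Sigma)\ge\frac{|G_1|}{4\pi^2}\int_{[-\pi,\pi]^2}\log(1+\alpha^2\hat\Sigma)\ge(2R(T)-o(1))N .$$
A union bound over the candidates finishes the proof. $\square$

## 3 One-dimensional Problem

We will see in Lemma 4.2 that, along a row of pixels, the profile $\omega$ enters only through the singular inner function
$$\Theta(z):=\exp\Big(-R\,\frac{1+z}{1-z}\Big)=\exp\Big(-R-2R\sum_{j\ge1}z^j\Big).$$

### 3.1 Preliminaries

Coppersmith and Rivlin [3] proved that a real polynomial of degree at most $r\le L$ which is bounded by $1$ on $\{0,\dots,L\}$ is bounded by $Ce^{Cr^2/L}$ on $[0,L]$. Together with the Bernstein–Walsh inequality [19], this gives for every real polynomial $Q$ of degree at most $r\le L$ and every $z\in\mathbb C$
$$|Q(z)|\le C\exp\Big(\frac{Cr^2}L+Cr\sqrt{\frac{\operatorname{dist}(z,[0,L])}L}\Big)\max_{j=0,\dots,L}|Q(j)|.\tag{1}$$

We index $\mathbb R^m$ by $0,\dots,m-1$. Let $\Theta_m$ be the lower triangular Toeplitz matrix of multiplication by $\Theta$ modulo $z^m$. It is a contraction with determinant $e^{-Rm}$. Cauchy's estimate for $1/\Theta$ on $|z|=1-m^{-1/2}$ gives $\|\Theta_m^{-1}\|\le e^{C\sqrt m}$.

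**Lemma 3.1. (Vanishing moments)** *If $q\in\mathbb R^m$ is supported on $J$ consecutive indices and is orthogonal to the polynomials of degree less than $r$, then*
$$\|\Theta_m^{-1}q\|\le\big(1+e^{C\sqrt m}(J/2m)^r\big)\|q\|.$$

**Proof:** The entries of $Z:=\mathrm{Id}-\Theta_m\Theta_m^T$ are Taylor coefficients of $(1-\Theta(z)\Theta(w))/(1-zw)$. The generating function of the Laguerre polynomials therefore yields
$$Z_{ij}=\int_0^{2R}L_i(t)L_j(t)e^{-t}dt,\qquad L_j(t)=\sum_{l\ge0}\binom jl\frac{(-t)^l}{l!}.$$
The series is entire in $j$. Since $|\binom jl|\le(|j|+l)^l/l!$, it is bounded by $e^{C\sqrt m}$ for $|j|\le3m$ and $t\le2R$. Expand it about the first index of the support of $q$ and use Cauchy's estimate with radius $2m$. This gives $\langle Zq,q\rangle^{1/2}\le e^{C\sqrt m}(J/2m)^r\|q\|$. Finally,
$$\|\Theta_m^{-1}q\|^2-\|q\|^2=\langle Z(\mathrm{Id}-Z)^{-1}q,q\rangle\le\|\Theta_m^{-1}\|^2\langle Zq,q\rangle.\qquad\square$$

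Fix a sufficiently large constant $K$ and put $D_m:=\min(m,\lceil K\sqrt m\rceil)$. Let $\mathcal P_m\subset\mathbb R^m$ be the space of polynomials of degree less than $D_m$. By Lemma 3.1, $\Theta_m^{-1}$ has norm at most $1+1/m$ on $\mathcal P_m^\perp$. Let $\mu_j\ge1$ be the singular values of $\Theta_m^{-1}|_{\mathcal P_m}$, with orthonormal singular vectors $\psi_j\in\mathcal P_m$, and define
$$A_mq:=\big(\mu_j\langle\psi_j,q\rangle\big)_{j=1}^{D_m}.$$
Then
$$\big|\,\|A_mq\|-\|\Theta_m^{-1}q\|\,\big|\le2\|q\|,\qquad e^{Rm-1}\le\prod_j\mu_j\le e^{Rm}.\tag{2}$$
The bounds for the product follow from Fischer's determinant inequality and from interlacing.

For a random vector $w$ we write $\mathcal H_m(w):=H(\lfloor A_mw\rfloor)$, where $H$ is the Shannon entropy, and we use the same notation for conditional entropies. If $X$ takes values in $\mathbb R^D$ and has root mean square distance at most $\varrho$ from a function of $Y$, then
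$$H(\lfloor X\rfloor\mid Y)\le D\log(C+C\varrho).\tag{3}$$
Hence, for a bounded number of summands, the following rules hold up to errors $O(\sqrt m\log m)$.

- $\mathcal H_m$ is subadditive, and an independent summand does not decrease it.
- The increase caused by an independent summand does not grow when further independent summands are present. This is the inequality $H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y)$ of [13].
- If a bounded vector $w$ vanishes on the first $i$ indices, then $\mathcal H_m(w)$ equals $\mathcal H_{m-i}$ of its remaining part. This follows from (2) and the Toeplitz structure.

### 3.2 Entropy of a Random Row

Let $0<\kappa<1$. Let $b_j$ and the *masks* $\beta_j$ be independent $\{0,1\}$-valued variables with means $p$ and $1-\kappa$, and put $x_j:=\beta_jb_j$. By (2), $\lfloor A_mx\rfloor$ lies in a box with $e^{Rm+o(m)}$ lattice points. The next theorem shows that it has almost maximal entropy in this box.

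**Theorem 3.2. (Entropy saturation)** *If $(1-\kappa)h(a)>R$, then*
$$\mathcal H_m(x\mid\beta)=Rm+o(m)$$
*uniformly for $p\in[a,1-a]$. This remains true if $o(m)$ prescribed entries of $x$ are set to zero.*

**Proof:** Changing $p$ by a small $\delta$ changes the entropy by at most $mh(\delta)+o(m)$, as one sees by a monotone coupling. Deleting $o(m)$ entries changes it by $o(m)$. It therefore suffices to treat a fixed $p$ without deletions. Put $e_m:=\mathcal H_m(x\mid\beta)$ and $e_0:=0$.

*Step 1: summands which add no entropy.* Split a vector $x$ of length $M$ as $x'+x''$, where $x'$ consists of the first $m$ entries, and put $Y:=\lfloor A_mx'\rfloor$. Since $\Theta_M^{-1}$ is lower triangular, (2) shows that $\lfloor A_Mx\rfloor$ determines $Y$ up to a distance $C\sqrt M$. Up to errors $O(\sqrt M\log M)$ we obtain
$$e_M-e_m=\mathcal H_M(x'+x''\mid Y,\beta)\ge\mathcal H_M(x''\mid\beta)=e_{M-m}.\tag{4}$$
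A sequence which is superadditive up to such errors has a limit $\iota:=\lim e_m/m$, see [5]. We know $\iota\le R$ and have to show $\iota\ge R$. The existence of the limit implies that the two sides of (4) differ by $o(M)$, uniformly in $m\le M$.

By a *copy* we mean an independent version of $x'$, placed on $m$ consecutive indices in $[0,M)$. Its *side information* consists of its position, its masks and its value of $Y$. Given the side information, adding a copy to the part of $x$ that follows it raises $\mathcal H_M$ by $o(M)$. Now let $w$ be the sum of a bounded number of independent copies, with joint side information $W$. The rules above give
$$\mathcal H_M(w\mid W)\le\mathcal H_M(x+w\mid\beta,W)+o(M)\le\iota M+o(M).\tag{5}$$

*Step 2: an integer vector of large entropy on a sparse set.* Fix $\eta\le\frac12$ with $1/\eta\in\mathbb N$. For $M$ divisible by $n_0/\eta$, cut $[0,M)$ into $n_0$ equal parts. Let $U$ consist of the first $\eta M/n_0$ indices of each part. We claim that there are $n_0$ and $L_0$ such that, for all large $M$, some integer random vector $z$ supported on $U$ satisfies
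$$\mathbb Ez_j^2\le L_0,\qquad\mathcal H_M(z)\ge(R-\eta)M.\tag{6}$$

Let $y$ be a standard Gaussian vector on $U$, and write $D=D_M$. The entropy of $\lfloor A_My\rfloor$ is at least the differential entropy of $A_My$. By (2) and the Cauchy–Binet formula,
$$\mathcal H_M(y)\ge RM-1+\frac12\log\frac{\sum_{X\subset U}V(X)^2}{\sum_{X\subset[0,M)}V(X)^2},$$
where $X$ runs through sets of $D$ integers and $V$ is the modulus of the Vandermonde determinant. The unit interval has transfinite diameter $1/4$, so $V(X)\le(M/4)^{\binom D2}e^{o(D^2)}$, see [19].

For a lower bound, take a positive continuous probability density on $[0,1]$ whose logarithmic energy is close to $\log4$. Restrict it to the $n_0$ intervals which correspond to $U$, and normalize. As $n_0\to\infty$, these densities stay bounded and converge weakly to the original one, so their energies converge. Take $D$ equally spaced quantiles, multiply them by $M$ and round them to $U$. The rounding is negligible, since the points are $c\sqrt M$ apart. Thus, for any $\delta>0$, a large $n_0$ gives sets $X\subset U$ with $V(X)\ge(M/4)^{\binom D2}e^{-\delta D^2}$ for all large $M$. There are only $e^{o(M)}$ sets $X$, and $D^2=O(M)$. Hence we can fix $n_0$ so that $\mathcal H_M(y)\ge(R-\eta/2)M$.

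Next we round $y$ with a feedback filter, as in [10]. Let $J:=\lceil\eta'M\rceil$ with a small $\eta'>0$. By (1), we have $|Q(0)|\le C(\eta')\max_{1\le j\le J}|Q(j)|$ for all $Q\in\mathcal P_M$. By duality, there is a filter $\vartheta$ on $\{0,\dots,J\}$ with $\vartheta_0=1$ and $\|\vartheta\|_1\le1+C(\eta')$ which annihilates $\mathcal P_M$. On each interval of $U$, except at its last $J$ indices, choose $\theta_j\in[-\frac12,\frac12]$ recursively so that $z_j:=y_j-(\vartheta*\theta)_j$ is an integer. Put $\theta_j=z_j=0$ elsewhere. Then $\mathbb Ez_j^2\le L_0(\eta')$ and $A_M(\vartheta*\theta)=0$.

The difference $y-z-\vartheta*\theta$ is a sum of $n_0$ remainders. Each is supported on $J$ consecutive indices and has entries with bounded second moments. Project a remainder onto the polynomials of degree less than $r:=\lceil C\sqrt M/\log(M/J)\rceil$ on its support. By Lemma 3.1 and (2), $A_M$ enlarges the orthogonal part by a factor of at most $4$. The projection can be recorded to accuracy $\|A_M\|^{-1}$ with entropy $Cr\sqrt M$. By (3), each remainder has
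$$\mathcal H_M\le CM/\log(1/\eta')+o(M).$$
Subadditivity gives (6) once $\eta'$ is small.

*Step 3: a sum of copies hides this vector.* Fix an integer $L\ge\max(L_0,3)$ and let $M:=n_0Lm/\eta$, so that the intervals of $U$ have length $Lm$. Inside each interval, place $L^2$ copies at independent uniformly distributed positions. Let $w$ be the sum of all copies, independent of $z$. In this step, constants do not depend on $\eta$, $n_0$ or $L$.

For one copy we have
$$H(x'\mid Y,\beta)\ge((1-\kappa)h(p)-R-o(1))m\ge cm.$$
A Bernoulli variable with variance $V$ has entropy at most $2\sqrt V$. Hence the variances of the $x'_j$, conditioned on $Y$, $\beta$ and the earlier entries, have an expected sum of at least $cm$.

Consider an index $j\in U$ which is not among the first or last $m$ of its interval. Condition on $W$ and on all entries of all copies before $j$. Then $w_j$ is a sum of independent Bernoulli variables. Their conditional variances are independent bounded random variables whose sum has expectation at least $cL$. By Chebyshev's inequality, this sum is at least $cL/2$ with probability $1-C/L$. A Bernoulli sum with variance $V$ has atoms of size at most $C/\sqrt V$. So the conditional entropy of $w_j$ is at least $\frac12\log L-C$. The excluded indices form a fraction $2/L$ of $U$, and the chain rule gives
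$$H(w\mid W)\ge|U|\big(\tfrac12\log L-C\big).$$
On the other hand, $w_j+z_j$ is an integer variable with variance at most $3L$, so $H(w+z\mid W)\le|U|(\frac12\log L+C)$. Therefore the mutual information of $z$ and $w+z$ given $W$ is at most $C\eta M$. The data processing inequality yields
$$\mathcal H_M(w\mid W)\ge\mathcal H_M(w+z\mid W)-C\eta M-o(M)\ge\mathcal H_M(z)-C\eta M-o(M).$$
Let $m\to\infty$. By (5) and (6) we get $\iota\ge R-C\eta$, and $\eta$ was arbitrarily small. $\square$

From now on $m:=\lceil\log^3\lambda\rceil$, so that $D_m\log N=o(m)$. We define the net
$$\mathcal Z:=\Big\{m^{-2}\sum_jk_j\psi_j:\ k_j\in\mathbb Z,\ |k_j|\le N^3\mu_j\Big\},\qquad|\mathcal Z|=e^{Rm+o(m)}.$$
Fix $\delta>0$. We call a pattern $(\beta,x)$ *typical* if
$$\mathbb E_{x'}\Big|\sum_{\nu\in\mathcal Z}\mathrm e(\langle\nu,x-x'\rangle)\Big|\le e^{\delta m},\tag{7}$$
where $x'$ is an independent sample with the same masks.

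**Corollary 3.3. (Large sieve for typical patterns)** *In the situation of Theorem 3.2, the pattern is typical with probability $1-o(1)$. If $\beta$ is fixed and a function $\Psi(b)$ vanishes on atypical patterns, then*
$$\sum_{\nu\in\mathcal Z}\big|\mathbb E[\Psi\,\mathrm e(\langle\nu,x\rangle)]\big|^2\le e^{\delta m}\,\mathbb E|\Psi|^2.\tag{8}$$

**Proof:** Put $y:=\lfloor A_mx\rfloor$ and $y':=\lfloor A_mx'\rfloor$. The sum in (7) is a product of Dirichlet kernels whose arguments have modulus at most $m^{-3/2}$. It is therefore bounded by $\prod_jCN^3\mu_j/(1+|y_j-y_j'|)$. The sum of this bound over the box of possible values of $y$ is at most $e^{Rm+o(m)}$. So, for each $\beta$, atypical patterns produce at most $e^{(R-\delta)m+o(m)}$ values of $y$. Hence
$$H(y\mid\beta)\le Rm+o(m)-\delta m\,\mathbb P(\text{atypical}),$$
and Theorem 3.2 gives the first claim. For (8), expand the square and use $2|\Psi\Psi'|\le|\Psi|^2+|\Psi'|^2$ together with (7). $\square$

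## 4 Two-dimensional Problem

In this section we prove Theorem 2.3. Write $u=u^1+\zeta$ with independent summands, where $\zeta$ is Gaussian noise with standard deviation $\alpha_0:=\min(\alpha,N^{-2})$. After decreasing $a$ slightly, we have $u^1\in[a,1-a]^G$ with high probability. We fix such a $u^1$ and a number $\kappa>0$ with $(1-\kappa)h(a)>R$. Further constants will be chosen in the order $J,\tau$, then $\eta$, then $\delta$. Finally $\lambda$ is taken large.

### 4.1 A Random Halftone

Let $\ell_i:=m^{2i}$. Let $i_0$ be maximal with $\ell:=\ell_{2i_0}\le\lambda^{1/100}$. Then $i_0\to\infty$ and $\ell=\lambda^{1/100-o(1)}$. We may assume that $\ell$ divides $n$. Indeed, we can enlarge $G$ by fewer than $\ell$ rows and columns, on which the original test functions are negligible, and our final bound will be $CN^{3/2}$.

The *cells of level $i$* are the squares of the regular partition of $G$ with side length $\ell_i$. We use the levels $i_0\le i\le2i_0$, so every cell has at least $\ell$ pixels. The cells of level $2i_0$ are called *tiles*.

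Choose a prime $m_0\in[\log\lambda,2\log\lambda]$. The columns $S:=\{x\in\mathbb Z^2:m_0\mid x_1\}$ are reserved for a final correction. For $i_0\le i<2i_0$, let $\mathcal V_i$ be the set of primitive vectors $v\in\{1,\dots,\ell_i\}^2$ with $m_0\nmid v_1$. Then $|\mathcal V_i|\ge\ell_i^2/2$.

Each $v\in\mathcal V_i$ defines *rows* $x+\mathbb Zv$ and a translation invariant total order: $x\prec y$ if $\det(v,y-x)>0$ or if $y-x$ is a positive multiple of $v$. Every row meets $S$ at every $m_0$-th pixel. For each pair $(i,v)$ we cut each cell of level $i+1$ into *blocks* of $m$ consecutive pixels of a row, leaving over a fraction $O(1/m)$ of the cell. Within a block we index the pixels in decreasing order.

Let $p_Q$ be the mean of $u^1$ on the tile $Q$. For $x\in Q\setminus S$, take independent digits $b_x$ with mean $p_Q$ and masks $\beta_x$ with mean $1-\kappa$. Put $b=0$ on $S$. We consider two events.

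- $\mathcal T_Q$: for all $(i,v)$ and each cell of level $i+1$ in $Q$, the blocks on which $(\beta,\beta b)$ is typical cover at least a fraction $1-\delta$ of the cell.
- $\mathcal M_Q$: $\ |\sum_{x\in Q\setminus S}(b_x-p_Q)|\le\ell^{3/2}$.

By Corollary 3.3 and Hoeffding's inequality, their intersection has probability at least $1-e^{-\ell^{0.9}}$. Let $f(b)$ be the probability that the digits equal $b$ and that both events occur for all tiles. The total mass of $f$ is $1-o(1)$, and
$$\hat f(\xi):=\sum_bf(b)\,\mathrm e(\langle\xi,b\rangle)=\prod_Q\hat f_Q(\xi).$$

We need two estimates for the factors. Let $\|y\|_{\mathbb Z}$ be the distance from $y$ to $\mathbb Z$, and put
$$\varphi_Q(y):=1-4p_Q(1-p_Q)\sin^2\pi y\le e^{-c\|y\|_{\mathbb Z}^2}.$$
Dropping the two events gives
$$\Big|\,|\hat f_Q(\xi)|-\prod_{x\in Q\setminus S}\varphi_Q(\xi_x)^{1/2}\Big|\le e^{-\ell^{0.9}}.\tag{9}$$
For the second estimate, let $\phi$ run through the multiples of $1/(\ell^2+1)$ in $[0,1)$. Then $1_{\mathcal M_Q}=\sum_\phi c_\phi\,\mathrm e(-\phi\sum_Qb_x)$ with $\sum|c_\phi|^2\le1$. The event $\mathcal T_Q$ does not involve the digits with $\beta_x=0$, so we can integrate these out. We apply the Cauchy–Schwarz inequality first in $\phi$ and then in $\beta$. The integrated digits contribute $\prod_x(1-\kappa+\kappa\varphi_Q(\xi_x-\phi))$, and we obtain
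$$|\hat f_Q(\xi)|^2\le2\ell^2\exp\Big(-c\min_\phi\sum_{x\in Q\setminus S}\|\xi_x-\phi\|_{\mathbb Z}^2\Big)\,\Gamma_Q(\xi),\tag{10}$$
where, with $\phi$ uniformly distributed,
$$\Gamma_Q(\xi):=\mathbb E_{\phi,\beta}\Big|\mathbb E_b\Big[1_{\mathcal T_Q}\,\mathrm e\Big(\sum_{x\in Q\setminus S}(\xi_x-\phi)\beta_xb_x\Big)\Big]\Big|^2\le1.$$

By nearly maximizing a determinant, choose $\xi^1,\dots,\xi^{N'}\in\mathcal X$, $N'\le N$, such that on $G$ every element of $\mathcal X$ is a combination of them with coefficients in $[-2,2]$.

**Proposition 4.1. (No large resonances)** *Let $\xi=\sum_jt_j\xi^j$ with independent standard Gaussian $t_j$. If $\delta$ is small enough, then*
$$\mathbb E\big[|\hat f(\xi)|^2;\ \max_G|\xi|>1\big]=o\big(\mathbb E|\hat f(\xi)|^2\big).$$

The proof occupies the next three subsections.

### 4.2 Extrapolation along a Row

**Lemma 4.2. (Prediction from earlier pixels)** *There are $C_1$, $J\in\mathbb N$ and $\tau\in(0,\frac1{10})$, depending only on $\Omega$ and $c_0$, with the following property for large $\lambda$. Let $d\in2N^2\mathcal X$, $v\in\mathcal V_i$, $x\in\mathbb Z^2$, and assume $|d_y|\le1$ for all $y\prec x$.*

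i) *We have $|d(x+zv)|\le C_1e^{C_1\sqrt{|z|}}$ for all complex $|z|\le2m$.*

ii) *If $|d_{x-jv}|\le2\tau$ for all but at most three $j\in\{1,\dots,J\}$, then $|d_x|\le\frac12$.*

iii) *If $x$ is the earliest pixel of a block $B$ and $K$ is large enough, then $d|_B$ is within $1/m$ of $\mathcal Z$ in the maximum norm.*

**Proof:** i) Let $F$ be an entire function of exponential type at most $w$ which is real and bounded by $e^t$ on $\mathbb R$, with $|F|\le1$ at the negative integers. Assume that $w$ is small and $wt\ge1$. By Bernstein's inequality, the Taylor polynomial of degree $\lceil20t\rceil$ differs from $F$ by at most $1$ on $|z|\le2t/w$. Applying (1) to it with $L=\lceil t/w\rceil$ gives
$$|F(z)|\le\exp\big(Cwt+C\sqrt{wt|z|}\big),\qquad|z|\le t/w.\tag{11}$$

We have $|d|\le e^{C\lambda}$ on $\mathbb R^2$. Along a row, $d$ has type $\varepsilon|v|=o(1)$. By the sampling theorem, $|d|\le C$ on the whole line through each earlier row. These lines are $1/|v|$ apart. Apply (11) in the normal direction with $w=\varepsilon/|v|$ and $t=C\lambda$. It gives $|d|\le\exp(C\varepsilon\lambda/|v|)$ on the line $x+\mathbb Rv$. Now apply (11) along this line with $w=\varepsilon|v|$ and $t=C\varepsilon\lambda/|v|$. Here $wt$ is a constant and $t/w\ge2m$, which proves i).

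ii) Otherwise there are counterexamples with $J,\lambda\to\infty$ and $\tau\to0$. By i), a subsequence of the functions $d(x+zv)$ converges to an entire function of order at most $\frac12$. It is nonzero at $0$ and vanishes at all but three negative integers. This contradicts Jensen's formula.

iii) We use the half-plane factorization of [11]. Let $\omega_y$, $y\in\mathbb Z^2$, be the Fourier coefficients of $\omega$. Let $\vartheta$ be the convolution exponential of $-\omega_0\delta_0-2\sum_{y\succ0}\omega_y\delta_y$. It is supported on $\{y\succeq0\}$, and $|\hat\vartheta|=e^{-\omega}\le1$. Hence
$$\|\vartheta*d\|\le2N^2,\qquad\|\vartheta*(d\,1_{\{y\prec x\}})\|\le\sqrt N+1.$$
On $B$, the difference of these two sequences is the convolution of $d|_B$ with the restriction of $\vartheta$ to $\{0,v,2v,\dots\}$. This restriction has the generating function $\exp(-\omega_0-2\sum_{j\ge1}\omega_{jv}z^j)$. We have $\omega_0=R$ and $|\omega_{jv}-R|\le R(\varepsilon j|v|)^2$. So, modulo $z^m$, the function $\Theta$ is this generating function times a series of $\ell^1$ norm $1+o(1)$. Since $B$ is indexed in decreasing order, we get $\|\Theta_m^Td|_B\|\le CN^2$. Thus $|\langle d|_B,\psi_j\rangle|\le CN^2\mu_j$.

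By i) and Cauchy's estimate, $d|_B$ has distance at most $e^{C\sqrt m}2^{-D_m}\le m^{-2}$ from $\mathcal P_m$ if $K$ is large. Rounding its coordinates to multiples of $m^{-2}$ proves iii). $\square$

### 4.3 Encoding of the Test Functions

Let $\xi\in N^2\mathcal X$ and fix $\eta\in(0,1)$. We use the following terms.

- A tile $Q$ is *active* if $\sum_{Q\setminus S}\|\xi_x\|_{\mathbb Z}^2>\ell^{1/2}$. Then $\phi_Q$ denotes a minimizer in (10). For the other tiles $\phi_Q:=0$.
- A pixel $x\in Q\setminus S$ is a *defect* if $\|\xi_x-\phi_Q\|_{\mathbb Z}>\tau$. We write $\Delta_Q$ for the number of defects in $Q$, and $\Delta$ for their total number.
- Given $(i,v)$, a cell of level $i+1$ is *dense* if at least a fraction $\eta$ of its pixels are defects. The union of the dense cells is denoted by $U$.
- A pixel $x\in G\setminus U$ is *special* if at least two of $x-v,\dots,x-Jv$ are defects outside $U$.

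Inactive tiles have at most $\ell^{1/2}/\tau^2$ defects, so dense cells lie in active tiles. Let $n_E$ be the number of special pixels in a cell $E$ of level $i$, and put
$$\Lambda:=\sum_E|E|^{1/4}n_E^{3/4}.$$

**Lemma 4.3. (Choice of the scan direction)** *For each $\xi$ there is a pair $(i,v)$ with $\Lambda\le C_2\sqrt\eta\,\Delta$, where $C_2$ depends only on $J$.*

**Proof:** Let $\varrho_i(x)$ be the proportion of defects in the cell of level $i$ containing $x$. The differences $\varrho_i-\varrho_{i+1}$ are orthogonal, and their squared norms add up to at most $\Delta$. Choose $i$ with $\|\varrho_i-\varrho_{i+1}\|^2\le\Delta/i_0\le\eta\Delta$. Since $\varrho_{i+1}<\eta$ outside $U$,
$$\sum_{G\setminus U}\varrho_i^2=\sum_{G\setminus U}\varrho_{i+1}^2+\sum_{G\setminus U}(\varrho_i-\varrho_{i+1})^2\le2\eta\Delta .$$
Let $\Delta_E'$ count the defects outside $U$ in the $(2J+1)^2$ cells around $E$. For $j\ne j'$, the pair $(x-jv,x-j'v)$ determines $(x,v)$. So the average of $n_E$ over $v\in\mathcal V_i$ is at most $2J^2(\Delta_E')^2/|E|$. By concavity, the average of $\Lambda$ is at most
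$$C\sum_E|E|\Big(\frac{\Delta_E'}{|E|}\Big)^{3/2}\le C\sum_{G\setminus U}\varrho_i^{3/2}\le C\Big(\Delta\sum_{G\setminus U}\varrho_i^2\Big)^{1/2}\le C_2\sqrt\eta\,\Delta.\qquad\square$$

Fix such a pair for every $\xi$. The *label* of a pixel $x$ is $\lfloor\xi_x/\tau\rfloor$ modulo $K_1:=\lceil C_1/\tau\rceil+2$. The *code* of $\xi$ has three parts.

(a) The pair $(i,v)$, the dense cells, the special pixels with their labels, and the active tiles. For each active tile we also record $\phi_Q$ and the value of $\lfloor\ell^4\xi\rfloor$ modulo $4\ell^4$ at its lower left pixel.

(b) The labels of the pixels of $U$ which lie in no block.

(c) An element $\nu_B\in\mathcal Z$ for each block $B\subset U$, defined in increasing order as follows. For every occurring value of (a), (b) and the earlier entries of (c), fix one function $\xi^B$ with these data. Choose $\nu_B$ such that $\xi|_B$ is within $1/m$ of
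$$\tilde\xi_B:=\xi^B|_B+\nu_B .$$

A code is *trivial* if it has no active tile and no special pixel.

**Lemma 4.4. (The code determines the function)** *The choices in (c) are possible. If $\xi,\xi'$ have the same code, then $|\xi-\xi'|=o(1)$ on $G$, and $|\xi-\xi'|\le2\ell^{-4}$ on active tiles. If the code of $\xi$ is trivial, then $\max_G|\xi|\le1$.*

**Proof:** Let $\xi,\xi'$ share (a) and (b), and put $d:=\xi-\xi'$. Call a pixel of $G\setminus U$ *exceptional* if it lies in $S$ or is a defect of $\xi$ or $\xi'$. We show by induction along $\prec$ that, as long as the entries of (c) agree,
$$|d_x|\le1,\qquad\text{and}\qquad|d_x|\le2\tau\ \text{ unless $x$ is exceptional}.\tag{12}$$
Outside $G$ this follows from the definition of $\mathcal X$. Inside $G$ there are three cases.

*Case 1: $x$ is the earliest pixel of a block $B\subset U$.* The induction hypothesis applies to $\xi-\xi^B$, so $\nu_B$ exists by Lemma 4.2 iii). If $\xi'$ has the same entry, then $|d|\le2/m$ on $B$.

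*Case 2: the label of $x$ is recorded.* Lemma 4.2 i) gives $|d_x|\le C_1$. Equal labels then imply $|d_x|\le\tau$.

*Case 3: $x\notin U$ is not special.* The pixels $x-v,\dots,x-Jv$ contain at most one point of $S$ and, outside $U$, at most one defect of each function. So at most three of them are exceptional, and Lemma 4.2 ii) gives $|d_x|\le\frac12$. If $x$ is not exceptional, then $|d_x|=\|d_x\|_{\mathbb Z}\le2\tau$.

This proves (12). If the whole codes agree, the sampling theorem gives $|\nabla d|\le C\varepsilon$, so $d$ varies by at most $C\varepsilon\ell\le\ell^{-4}$ on a tile. At the lower left pixel of an active tile, (a) and (12) give $|d|\le\ell^{-4}$. An inactive tile contains a pixel outside $S$ with $\|\xi_x\|_{\mathbb Z}^2+\|\xi_x'\|_{\mathbb Z}^2\le4\ell^{-3/2}$, and there $d_x=o(1)$ by (12). Finally, if the code is trivial, the induction applies with $\xi'=0$ and uses only Case 3. $\square$

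### 4.4 Summation over the Codes

**Lemma 4.5. (Contribution of the dense cells)** *For every fixed part (a),*
$$\sum_{\rm(b),(c)}\ \sup_\xi\prod_{Q\cap U\ne\emptyset}\Gamma_Q(\xi)\le e^{4\delta|U|},$$
*where the supremum is taken over the functions with the given code.*

**Proof:** We may assume $U\neq\emptyset$. There are $e^{o(|U|)}$ choices for (b), and we fix one. By independence of the tiles, the product is an average over phases and masks of the squared modulus of one expectation in $b$. Split this expectation according to the set $\mathcal B$ of typical blocks in $U$. There are at most $2^{|U|/m}$ such sets. Because of the events $\mathcal T_Q$, only those covering at least $(1-\delta)|U|$ pixels contribute.

Apply the Cauchy–Schwarz inequality in $\mathcal B$, and Jensen's inequality to the digits outside the blocks of $\mathcal B$. This bounds the product by $e^{o(|U|)}$ times an average, with weights independent of $\xi$, of terms $|\Phi(\xi)|^2$. Here
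$$\Phi(\xi)=\mathbb E\Big[\Psi\prod_{B\in\mathcal B}\mathrm e(\langle\xi|_B,\beta b\rangle)\Big],$$
and $\Psi$ is a function of the digits in these blocks. It does not depend on $\xi$, satisfies $|\Psi|\le1$, and vanishes unless all blocks of $\mathcal B$ are typical.

The function $\Phi$ is entire. Apply the Poisson inequality to $|\Phi|^2$ on the polydisc with center $\tilde\xi=(\tilde\xi_B)_B$ and radii $m^{-1/2}$. Since $\xi$ is within $1/m$ of the center,
$$|\Phi(\xi)|^2\le e^{o(|U|)}\,\mathbb E_w|\Phi(\tilde\xi+w)|^2,$$
where the $w_x$ are independent and uniform on the circle of radius $m^{-1/2}$. For fixed $w$ we absorb the shift into $\Psi$, after which $|\Psi|\le e^{o(|U|)}$.

It remains to sum $|\Phi(\tilde\xi)|^2$ over (c). Let $B_1\prec B_2\prec\cdots$ be the blocks in $U$, and put $\Psi_0:=\Psi$. If $B_j\in\mathcal B$, let $\Psi_j$ be the expectation of $\Psi_{j-1}\mathrm e(\langle\tilde\xi_{B_j},\beta b\rangle)$ over the digits of $B_j$. Otherwise let $\Psi_j:=\Psi_{j-1}$. The last of these functions is the constant $\Phi(\tilde\xi)$. Both $\Psi_{j-1}$ and $\xi^{B_j}$ depend only on earlier entries of (c). Hence (8) gives
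$$\sum_{\nu_{B_j}}\mathbb E|\Psi_j|^2\le e^{\delta m}\,\mathbb E|\Psi_{j-1}|^2\qquad\text{for }B_j\in\mathcal B.$$
The other blocks number at most $\delta|U|/m$, and each contributes a factor $|\mathcal Z|\le e^m$. Summing from the last block to the first gives the bound $e^{2\delta|U|+o(|U|)}$. $\square$

**Proof of Proposition 4.1:** The characteristic function of a centered Gaussian is positive, so
$$\mathbb E|\hat f(\xi)|^2\ge\sum_bf(b)^2\ge2^{-N-1}.\tag{13}$$
The event $\|t\|>N$ has probability at most $e^{-cN^2}$ and can be ignored. On its complement $\xi\in N^2\mathcal X$. By Lemma 4.4, it suffices to bound the contribution of the nontrivial codes.

For $y\in\mathbb R^{Q\setminus S}$, put $F_Q(y):=\prod_x\varphi_Q(y_x)$ if $\max|y_x|\le2\tau$ and $\|y\|^2\le\ell^{1/2}$, and put $F_Q(y):=0$ otherwise. The function $F:=\prod_QF_Q$ is even and log-concave. By Prékopa's theorem [18], the same holds for $y\mapsto\mathbb EF(\xi-y)$, which is therefore maximal at $0$. On its support $F_Q\ge e^{-C\ell^{1/2}}$, so (9) gives $F_Q\le(1+e^{-\ell^{0.8}})|\hat f_Q|^2$. Hence, for every $y$,
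$$\mathbb EF(\xi-y)\le2\,\mathbb E|\hat f(\xi)|^2.\tag{14}$$

Fix a code and one function $\xi^*$ with this code. Below, defects refer to $\xi^*$. Let $y_x^*$ be the integer nearest to $\xi_x^*$ if $x$ lies in an inactive tile and is no defect. Otherwise let $y_x^*:=\xi_x^*$. Let $\xi$ have the same code. We use Lemma 4.4 on each tile.

*Inactive tiles.* We have $|\xi_x-y_x^*|\le\min(2\tau,\|\xi_x\|_{\mathbb Z})$, so $\xi-y^*$ lies in the support of $F_Q$. At a defect, $\|\xi_x\|_{\mathbb Z}\ge\tau/2$, whereas $\xi_x-y_x^*=o(1)$. Thus
$$\prod_x\varphi_Q(\xi_x)\le e^{-c\Delta_Q}F_Q(\xi-y^*).$$
The right-hand side is at least $e^{-C\ell^{1/2}}$. By (9), it also bounds $|\hat f_Q(\xi)|^2$ up to the factor $1+e^{-\ell^{0.8}}$.

*Active tiles.* Here $F_Q(\xi-y^*)\ge\frac12$. Estimates (9) and (10) give
$$|\hat f_Q(\xi)|^2\le e^{-c\ell^{1/2}},\qquad|\hat f_Q(\xi)|^2\le2\ell^2e^{-c\Delta_Q}\Gamma_Q(\xi).$$
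If $Q$ does not meet $U$, we take the geometric mean and use $\Gamma_Q\le1$. If $Q$ meets $U$, then $\Delta_Q\ge\eta\ell$ and we use the second bound alone.

Let $n_{\rm act}$ be the number of active tiles. With $c_1>0$ depending only on $a,\kappa,\tau$, we obtain
$$|\hat f(\xi)|^2\le2e^{-c_1(\Delta+n_{\rm act}\ell^{1/2})}F(\xi-y^*)\prod_{Q\cap U\ne\emptyset}\Gamma_Q(\xi).\tag{15}$$
The definition of $U$ and Lemma 4.3 give $2\Delta\ge\eta|U|+\Lambda/(C_2\sqrt\eta)$. In a cell $E$, one can choose $j$ special pixels and their labels in at most
$$\binom{|E|}jK_1^j\le\exp\big(C_3|E|^{1/4}j^{3/4}\big)$$
ways, where $C_3$ depends only on $K_1$. Now choose $\eta$ with $c_1/(2C_2\sqrt\eta)\ge C_3+1$, and then $\delta\le c_1\eta/16$.

We sum (15) over the nontrivial codes, using (14) and Lemma 4.5. The contribution of these codes, divided by $4\,\mathbb E|\hat f(\xi)|^2$, is at most
$$\sum_{(i,v)}\Big[\big(1+\ell^7e^{-c_1\ell^{1/2}}\big)^N\big(1+e^{-c_1\eta\ell/4}\big)^N\big(1+\ell^2e^{-\ell^{1/4}}\big)^N-1\Big].$$
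The three factors account for the active tiles, the dense cells and the cells with special pixels. Both $N$ and the number of pairs $(i,v)$ are bounded by powers of $\ell$. So the sum tends to zero. $\square$

### 4.5 Construction of the Halftone

The reserved columns reduce the error of any $b$ in the support of $f$ to a polynomially small level.

**Lemma 4.6. (Coarse correction)** *If $f(b)>0$, then there are a halftone $b^S$ supported on $S$ and a vector $\zeta'\in\mathbb R^G$ with $\|\zeta'\|\le\alpha_0/\lambda$ such that*
$$|\langle\xi,u^1-b-b^S-\zeta'\rangle|\le1\qquad\text{for all }\xi\in\mathcal X.$$

**Proof:** Let $p$ equal $p_Q$ on each tile $Q$, and put $q:=u^1-b-p1_S$. By $\mathcal M_Q$ we have $|\sum_Qq|\le\ell^{3/2}$. Hence $\|\chi_\varepsilon*q\|_\infty\le C(\ell^{-1/2}+\varepsilon\ell)$. So $y:=p+m_0\,\chi_\varepsilon*q$ takes values in $[a/2,1-a/2]$ on $S\cap G$.

Since $\varepsilon m_0\to0$, the Fourier series of $m_01_S(\chi_\varepsilon*q)$ and of $q$ agree for $|k|\le\varepsilon$. Bounded changes outside $G$ alter a pairing with $\xi\in\mathcal X$ by $O(e^{-\lambda})$. Therefore
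$$\langle\xi,u^1-b\rangle=\langle\xi,y1_{S\cap G}\rangle+o(1).$$

By [4], for every order $r$, each one-sided sequence in $[a/2,1-a/2]$ is the sum of a binary sequence and the $r$-th backward difference of a sequence bounded by $C(r,a)$, with zero initial values. Apply this to each column of $S\cap G$. We get $y1_S-b^S=\partial_2^r\theta$ on $G$, with a bounded $\theta$ supported on $G$. Moreover $\langle\xi,\partial_2^r\theta\rangle=\langle\xi,(\partial_2^r\chi_\varepsilon)*\theta\rangle$. Let $\zeta'$ be the restriction of $(\partial_2^r\chi_\varepsilon)*\theta$ to $G$. Then $\|\zeta'\|\le C\varepsilon^r\sqrt N$, which is small enough for a fixed $r$ depending on $\gamma$. $\square$

**Proof of Theorem 2.3:** Put $\Xi q:=(\langle\xi^j,q\rangle)_{j=1}^{N'}$ and
$$\rho(y):=(4\pi)^{N'/2}\sum_bf(b)\,e^{-4\pi^2\|y-\Xi b\|^2},\qquad y\in\mathbb R^{N'}.$$
Then $\int\rho(y)\mathrm e(\langle t,y\rangle)\,dy=\hat f(\xi)e^{-\|t\|^2/4}$ with $\xi=\sum_jt_j\xi^j$. For fixed $\zeta$, Plancherel's theorem and Proposition 4.1 give
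$$\frac{\int|\rho(y+\Xi\zeta)-\rho(y)|^2dy}{\int\rho^2}=\frac{\mathbb E\big[|\hat f(\xi)|^2\,|1-\mathrm e(\langle\xi,\zeta\rangle)|^2\big]}{\mathbb E|\hat f(\xi)|^2}\le4\pi^2\|\zeta\|_1^2+o(1).$$
The mean of the right-hand side over $\zeta$ tends to zero.

Draw $y$ with density proportional to $\rho^2$, independently of $\zeta$. By Markov's inequality, $\rho(y+\Xi\zeta)\ge\rho(y)/2$ with high probability. Since $\int\rho\le1$ and $\int\rho^2\ge2^{-N-1}$ by (13), we also have $\rho(y)\ge e^{-N^2}$ with high probability. So we can fix one $y$ with $\rho(y)\ge e^{-N^2}$ such that $\rho(y+\Xi\zeta)\ge e^{-N^2}/2$ with high probability in $\zeta$.

Every point where $\rho\ge e^{-N^2}/2$ lies within distance $CN$ of $\Xi(\operatorname{supp}f)$. Hence there is a fixed $b\in\operatorname{supp}f$ with the following property. With high probability, some $\tilde b\in\operatorname{supp}f$ satisfies
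$$\|\Xi(b+\zeta-\tilde b)\|\le CN.$$

Take $b^S$ and $\zeta'$ from Lemma 4.6 for this $b$. They do not depend on $\zeta$. The laws of $\zeta$ and $\zeta+\zeta'$ have total variation distance at most $1/\lambda$. So, with high probability, some $\tilde b\in\operatorname{supp}f$ satisfies $\|\Xi(b+\zeta+\zeta'-\tilde b)\|\le CN$. Since $\tilde b$ vanishes on $S$, the sum $\tilde b+b^S$ is a halftone, and
$$u-(\tilde b+b^S)=(u^1-b-b^S-\zeta')+(b+\zeta+\zeta'-\tilde b).$$
Thus $\|\Xi(u-\tilde b-b^S)\|\le CN$. By the choice of the $\xi^j$, we conclude that $|\langle\xi,u-\tilde b-b^S\rangle|\le CN^{3/2}$ for all $\xi\in\mathcal X$. $\square$

## 5 Examples

The criterion of Theorem 2.1 can be written in terms of the curve alone. Let $\bar T$ be the smallest nonnegative function on $[0,\infty)$ which dominates $T$ on $I$ and is concave and nondecreasing in the diffusion time $t=s^2/2$. Then $\bar T(0)=0$ and
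$$\Omega_T(k)=\int_0^\infty\Big(\frac{d\bar T}{dt}-|k|^2\Big)_+dt.$$
Integration in $k$ gives
$$8\pi R(T)=\int_0^\infty\bar T'(s)^2\,\frac{ds}s.\tag{16}$$
A halftone thus has the budget $8\pi h(a)$ to distribute over all scales. In the following examples, $u$ is a perturbed constant image as in Section 2, and all statements are asymptotic.

**First example.** By Corollary 2.2, the optimal PSNR for the gray value $\frac12$ is about $25.6\,\sigma$ dB, with $\sigma$ in pixels. For the gray value $0.85$, which is used in the blue noise experiment of [21], symmetry gives $a=0.15$ and about $20.0\,\sigma$ dB.

**Second example.** Take two scales $s_1<s_2$ and targets $T_1\le T_2\le T_1s_2^2/s_1^2$. By (16), the boundary of the attainable region is
$$\frac{T_1^2}{s_1^2}+\frac{(T_2-T_1)^2}{s_2^2-s_1^2}=4\pi h(a).$$
A halftone which is optimal at the scale $s_1\lambda$ has spent its whole budget. Its PSNR at $s_2\lambda$ exceeds that at $s_1\lambda$ by at most $o(\lambda)$. In particular, no halftone is optimal at both scales.

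**Third example.** For a straight line $T(s)=cs$ on $[1,s_1]$, the critical slope is
$$c=\sqrt{\frac{8\pi h(a)}{2+\log s_1}}.$$
So the price for serving a wide range of viewing distances grows only slowly with the range.

## 6 Conclusions

We have determined the leading order of the optimal PSNR curves of binary halftones for perturbed constant images of polynomial size. The same curves are attainable for the perturbation of every image in the corresponding gray value range.

Several questions remain. The perturbation is needed for the upper bound, since special images can have much better halftones. We do not know whether it is needed for the existence statement. The proof uses many scan directions, so it does not settle the one-dimensional problem of [6, 10, 16]. It also gives no useful bound on how large $\sigma$ must be. Finally, it would be interesting to know how close an efficient method, such as the algorithm of [21] with a kernel adapted to $\Omega_T$, can come to the optimal curves.
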